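\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\wrap}{\mathrm{wrap}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\tO}{\tilde O}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Regions of attraction for geodesic cost on complete, orientation-dominated 2D pose graphs:\\ an exact law and a noise threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often a randomly initialized solver recovers the orientations in 2D pose-graph SLAM with geodesic (``wrap'') cost, when all pairs of $n$ poses are measured and positions have small weight. The solver is gradient descent after eliminating the positions; at zero position weight this includes Gauss--Newton. For perfect measurements, zero position weight and odd $n$, the number of clusters in the final orientation errors is distributed as the absolute value of an $n$-step simple random walk. The global minimum therefore attracts a fraction $\sim\sqrt{8/(\pi n)}$ of the initial conditions. When the Gaussian orientation noise $\sigma$ and the position weight tend to zero, and the position data are nondegenerate, we find the limit law of the final mean squared error. For position weight $O(1/\log n)$ it shows a threshold: the error stays of order one if $\sigma^2\log n\to0$, and vanishes if $\sigma^2\log n\to\infty$. For a fixed tolerance, sufficiently small fixed $\sigma>0$ and such data with small weight, the failure probability is $n^{-\chi+o(1)}$ with an explicit $\chi>0$. In this setting, noise helps the solver.

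\textit{Keywords} --- Pose-graph SLAM, convergence analysis, region of attraction
\end{abstract}

\section{INTRODUCTION}
Pose-graph SLAM estimates robot poses from relative measurements by solving a nonconvex least-squares problem, usually with a local method \cite{cadena}. In 2D, orientation residuals are commonly wrapped to $[-\pi,\pi)$, which gives the \emph{geodesic cost}. Comparing rotation matrices instead gives the \emph{chordal cost}.

Kong, Zhao, Zhao and Huang \cite{kong} compared the two for three poses with all three pairs measured. They proved that with perfect measurements the geodesic cost has suboptimal local minima and the chordal cost has none. They also estimated the regions of attraction of these minima numerically, and found that they covered between $0.2\%$ and $19.8\%$ of the initial conditions, with more in the noisier examples. The $n$-pose case was left open. Counting local minima would not settle it, since a cost can have many minima that a solver almost never reaches. What matters is the measure of the initial conditions that lead to them.

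Several works bear on this question. Carlone \cite{carlone} gave conservative convergence regions for Gauss--Newton, and Carlone and Censi \cite{censi} related the wrapped cost to an integer lattice problem. For chordal cost, Ding et al.\ \cite{ding} give noise bounds under which a neighborhood of the truth contains a single minimum. Wilson and Bindel \cite{wilson} sampled random starts for geodesic rotation averaging in 3D, and observed that noise makes it harder. The same question arises for coupled oscillators \cite{wiley}. There, Groisman \cite{groisman} computed the basin volumes of gradient flow on a single cycle, for a class of couplings that includes wrap, using conservation of the winding number. For all-to-all interactions, Bruno, Pasqualotto and Agazzi \cite{bruno} showed how the fluctuations of a random start grow into a pattern. They require a smooth interaction with one dominant Fourier mode, and the final clusters are identified under an additional assumption.

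This paper treats $n$ poses with every pair measured, which for $n=3$ is the graph of \cite{kong}. We assume that orientation measurements dominate the cost, and start gradient descent from uniformly random orientations. Our results are as follows.
\begin{itemize}
\item For perfect measurements, zero position weight and odd $n$, we find every region of attraction up to a null set (Theorem \ref{thm:exact}). The global minimum attracts exactly the fraction $2^{1-n}\binom{n}{(n-1)/2}$, which tends to zero.
\item For vanishing noise and position weight, with nondegenerate position data, we find the limit law of the final error (Theorem \ref{thm:limit}). It is determined by the zeros of an explicit Gaussian field. For position weight $O(1/\log n)$, the solver fails below noise of order $(\log n)^{-1/2}$ and succeeds above it. Success means that the mean squared orientation error tends to zero.
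\item For small fixed noise and small position weight, under a sign condition that exact position measurements satisfy, we find the exponent of the probability that the error exceeds a fixed tolerance (Theorem \ref{thm:exponent}).
\end{itemize}
As in \cite{bruno}, we separate a linear growth phase from a nonlinear phase. Here, however, the gradient is discontinuous, infinitely many modes can compete, and we follow the iterates for all time. The last step uses a majority version of the classical fact that agents within a half circle stay within one \cite{sarlette}.

Section \ref{sec:problem} sets up the problem. Section \ref{sec:exact} treats perfect measurements, and Section \ref{sec:noise} adds noise and positions. Sections \ref{sec:discussion} and \ref{sec:conclusion} discuss the results. All proofs are in the appendix.

\section{Formulation of an $n$-pose planar pose-graph SLAM problem}\label{sec:problem}
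\subsection{Notation and conventions}
Positions are complex numbers, $\ii=\sqrt{-1}$, and $\one$ is the all-ones vector. Functions on the circle are $2\pi$-periodic functions on $\R$. The step function $\nu(y)=y-\wrap(y)$ is nondecreasing and jumps by $2\pi$ at odd multiples of $\pi$.

\subsection{The $n$-pose problem}
Pose $i\in\{1,\dots,n\}$ has position $p_i$, orientation $\phi_i$ and true orientation $\phi_i^\star$. For each $i<j$ we are given a relative position $p_{ij}$, treated as deterministic, and a relative rotation $\phi_{ij}=\phi_j^\star-\phi_i^\star+\varepsilon_{ij}$. The $\varepsilon_{ij}$ are independent $N(0,\sigma^2)$, and we set $\varepsilon_{ji}=-\varepsilon_{ij}$, $\varepsilon_{ii}=0$. The geodesic cost is
\begin{align*}
F(P,\Phi)={}&\tau\sum_{i<j}|p_{ij}-e^{-\ii\phi_i}(p_j-p_i)|^2\\
&+\sum_{i<j}\wrap(\phi_{ij}-(\phi_j-\phi_i))^2 ,
\end{align*}
with $\tau\ge0$. We call $\rho^2=\tau\max|p_{ij}|^2$ the \emph{position weight}. We work with the orientation errors $x_i=\phi_i-\phi_i^\star$ and with $z_i=e^{\ii x_i}$.

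\subsection{Dimensionality reduction and the solver}
As in \cite{kong}, the positions can be eliminated by linear least squares.

\begin{lemma}\label{lem:reduce}
Up to an additive constant, $\min_PF$ equals
\begin{equation}\label{eq:f}
f(x)=\sum_{i<j}\wrap(x_i-x_j+\varepsilon_{ij})^2-2z^*Kz,
\end{equation}
where $K$ is a deterministic Hermitian matrix with zero diagonal and $|K_{ij}|\le\rho^2$. Let $\beta=n^{-2}\sum_{i,j}K_{ij}$. If the position measurements are exact, then
\[
\beta\ge\frac{\tau}{2n^3}\sum_{i<j}(i-1)|p_{ij}|^2\ge0 .
\]
\end{lemma}

We call a sequence of problems \emph{nondegenerate} if $\beta\ge c\rho^2$ for a fixed $c>0$ and all large $n$. This holds if $\tau=0$. By Lemma \ref{lem:reduce}, it also holds for exact position measurements whenever the mean of $|p_{ij}|^2$ is at least a fixed fraction of the maximum.

Fix $h\in(0,1]$. The solver is
\begin{equation}\label{eq:solver}
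x^{t+1}=x^t+hV(x^t),\qquad V=-\nabla f/(2n),
\end{equation}
where $V=V^\phi+V^p$ with
\begin{align*}
V_i^\phi(x)&=-\frac1n\sum_j\wrap(x_i-x_j+\varepsilon_{ij}),\\
V_i^p(x)&=\frac2n\sum_j\im\big(K_{ij}e^{\ii(x_j-x_i)}\big).
\end{align*}
A residual that is an odd multiple of $\pi$ may be wrapped to either of $\pm\pi$, with opposite choices for $(i,j)$ and $(j,i)$. Thus $\sum_ix_i^t$ is conserved. For $\tau=0$ the normal matrix is $n\Id-\one\one^*$. In that case $h=1$ is Gauss--Newton, up to a global rotation, and $h<1$ is Levenberg--Marquardt with constant damping.

The initial condition $x^0=X$ has independent uniform entries in $[0,2\pi)$, independent of the noise. Probabilities refer to both $X$ and the noise. We measure the quality of an estimate by
\[
\err(x)=\frac1{n^2}\sum_{i,j}\wrap(x_i-x_j)^2 .
\]
This is zero exactly when all orientations are correct up to a global rotation, and is close to $\pi^2/3$ at a random start. Let $\underline\err$ and $\overline\err$ be the infimum and supremum of $\err(x^t)$ over all $t\ge\log n/\log(1+h)$.

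\section{Analyzing regions of attraction with perfect measurements}\label{sec:exact}
In this section $\sigma=\tau=0$ and $n=2m+1\ge3$.

\subsection{Representing a step as the square of a circle map}
Suppose no two entries of $x$ are antipodal. Sort them around the circle and extend the labels to $\Z$ by $x_{i+n}=x_i+2\pi$. Define
\[
H_x(i)=\max\{j:x_j<x_i+\pi\}-m .
\]
This map is nondecreasing, with $H_x(i+n)=H_x(i)+n$ and $|H_x(i)-i|\le m$.

\begin{lemma}\label{lem:square}
The Gauss--Newton iterate $y=x+V(x)$ satisfies $y_i=c+2\pi H_x(i)/n$, where $c$ depends only on $\sum_{j=1}^nx_j$. Moreover, $H_y=H_x\circ H_x$.
\end{lemma}

\subsection{Main result: The exact measure of the regions}
Call pose $i$ \emph{balanced} if the diameter through $X_i$ has exactly $m$ of the other $X_j$ on each side. A \emph{cluster} is a maximal set of poses whose errors agree modulo $2\pi$.

\begin{theorem}\label{thm:exact}
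Let $\sigma=\tau=0$, $n=2m+1\ge3$ and $h\in(0,1]$. For almost every $X$, the iterates \eqref{eq:solver} converge to a local minimum that does not depend on $h$. For $h=1$ this takes at most $\lceil\log_2n\rceil$ steps.

The limit has one cluster for each balanced pose. Every other pose joins the first balanced pose found by moving along the circle toward the side of its diameter that holds the majority. For odd $k\le n$,
\begin{equation}\label{eq:law}
\Prob(k\text{ clusters})=2^{1-n}\binom{n}{(n-k)/2}.
\end{equation}
In particular, the global minimum attracts the fraction $2^{1-n}\binom nm\sim\sqrt{8/(\pi n)}$ of all initial conditions.
\end{theorem}

The right side of \eqref{eq:law} is the law of the absolute value of a sum of $n$ independent signs.

\section{Analyzing the effect of noise and positions}\label{sec:noise}
Now $n$ may have either parity. Noise destroys the ordering used in Lemma \ref{lem:square}, so we need a different argument.

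\subsection{The growth phase and the locking phase}
Let $Z_j=e^{\ii X_j}$ and $\hat Z_k=n^{-1}\sum_jZ_j^k$. The deviation of the initial condition from uniformity is
\[
W(x)=\frac1n\sum_j\wrap(x-X_j+\pi),
\]
whose Fourier series is $2\sum_{k\ge1}\im(\hat Z_ke^{-\ii kx})/k$. Let $W^\circ$ be $W$ minus its $k=1$ term. With $N$ standard normal, define
\[
\cL u(x)=-\E\,u(x+\pi+\sigma N),\qquad\gamma_k=e^{-k^2\sigma^2/2}.
\]
We will see that harmonic $k\ge2$ is multiplied at each step by
\[
\lambda_k=1+(-1)^{k+1}h\gamma_k,
\]
which is its multiplier under $\Id+h\cL$. The first harmonic also feels the positions, and is governed by
\[
\Lambda=\Id+\frac hn(\gamma_1\one\one^*+K).
\]
Let $\lambda_1$ be the largest eigenvalue of $\Lambda$. Let $v$ be a corresponding eigenvector with $|v|^2=n$ and $\one^*v\ge0$, and let $\alpha=n^{-1/2}v^*Z$. The predicted displacement after $t$ steps is
\begin{align*}
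A^t(x)&=U^t(x)+2n^{-1/2}\lambda_1^t\,\im(\alpha e^{-\ii x}),\\
U^t&=\big((\Id+h\cL)^t-\Id\big)W^\circ .
\end{align*}
Put $q=(1+h)^{0.9}$, $t_{\max}=0.51\log n/\log(1+h)$, and
\[
\|u\|_*=\|u\|_\infty+\sup_{x,y}\frac{|u(x)-u(y)|}{(|x-y|+n^{-1/2})^{1/3}} .
\]
We write \emph{w.h.p.}\ for ``with probability $1-O(n^{-c})$ for every $c$''.

\begin{proposition}\label{prop:linear}
There are $\sigma_0,D_0,C>0$, depending only on $h$, such that for $\sigma,\rho\le\sigma_0$ the following holds w.h.p. For all $T\le t_{\max}$ and $D\le D_0$ such that $\|A^t\|_*\le Dq^{t-T}$ for every $t\le T$,
\[
\max_j|x_j^T-X_j-A^T(X_j)|\le C(D^{1/3}+\rho^2)D+n^{-0.01}.
\]
\end{proposition}

Once the displacement has a small constant size, its signs decide the outcome. Call a continuous function $G$ \emph{admissible} if $G(x+\pi)=-G(x)$, its zero set has measure zero, and it takes both signs in every neighborhood of every zero. Let $\Pi_G(x)$ be the nearest zero to the right of $x$ if $G(x)>0$, and the nearest to the left if $G(x)<0$. Define
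\[
\err_G=\iint_{[0,2\pi)^2}\wrap\big(\Pi_G(x)-\Pi_G(y)\big)^2\frac{dx\,dy}{4\pi^2}.
\]

\begin{proposition}\label{prop:lock}
For each admissible $G$ and $\kappa>0$, every sufficiently small $\theta>0$ has the following deterministic property, for $G$ and for all its translates. Let $0<\delta\le\theta$. Suppose that $\|W\|_\infty$, $\rho^2$ and $\max_in^{-1}\sum_j|\varepsilon_{ij}|$ are at most $\theta\delta^2$, and that
\[
\max_j|x_j^T-X_j-\delta G(X_j)|\le\theta\delta .
\]
Then $|\err(x^t)-\err_G|\le\kappa$ for all $t\ge T+1/(h\theta\delta^2)$.
\end{proposition}

\subsection{Main result: The limit law and the noise threshold}
For $\sigma=\rho=0$, all odd harmonics grow at the same rate $1+h$. Noise and positions give the first harmonic a small advantage, which accumulates over a number of steps of order $\log n$. The relevant scale is
\[
t_n=\frac{h\log n}{2(1+h)\log(1+h)} .
\]

\begin{theorem}\label{thm:limit}
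Fix $h\in(0,1]$. Consider a nondegenerate sequence of problems with $n\to\infty$, $\sigma\to0$, $\rho\to0$, and
\[
t_n\sigma^2\to a\in[0,\infty],\qquad t_n\beta\to b\in[0,\infty].
\]
Let $\xi_k$ be independent standard complex Gaussians, and let $G$ be the continuous version of
\begin{equation}\label{eq:G}
G(x)=2\sum_{k\text{ odd}}\frac{w_k}{k}\,\im(\xi_ke^{-\ii kx}),
\end{equation}
where $w_1=1$ and $w_k=e^{-b-(k^2-1)a/2}$ for $k\ge3$. Then $G$ is almost surely admissible, and $\underline\err$ and $\overline\err$ both converge in distribution to $\err_G$. Moreover,
\[
\Prob(\err_G=0)\ \begin{cases}
=0&\text{if }a=0,\ b<\infty,\\
\in(0,1)&\text{if }0<a<\infty,\ b<\infty,\\
=1&\text{if }a=\infty\text{ or }b=\infty.
\end{cases}
\]
In the first case, the probability of converging to a global minimum tends to zero.
\end{theorem}

\subsection{Main result: The failure probability at fixed noise}
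At fixed noise, the solver fails when the first harmonic starts so small that the third one wins.

\begin{theorem}\label{thm:exponent}
Fix $h\in(0,1]$ and $\kappa\in(0,2)$. There is $\sigma_1>0$ such that, for every fixed $\sigma\in(0,\sigma_1]$ and every sequence of problems with $\rho\le\sigma_1$ and $\beta\ge0$, both $\Prob(\underline\err>\kappa)$ and $\Prob(\overline\err>\kappa)$ equal
\[
n^{-\chi+o(1)},\qquad\chi=\frac{\log\lambda_1}{\log\lambda_3}-1>0 .
\]
\end{theorem}

\subsection{Comparison with chordal cost}
The reduced chordal cost $g$ is obtained from \eqref{eq:f} by replacing $\wrap(y)^2$ with $2-2\cos y$. Results of the following kind are known for synchronization problems \cite{ling,mcrae}. We include a short proof for our model.

\begin{proposition}\label{prop:chordal}
If $\rho^2$ and $\max_in^{-1}\sum_j|\varepsilon_{ij}|$ are below a small absolute constant, then $g$ has one local minimum up to periodicity and global rotation. If also $h(1+2\rho^2)<1$, gradient descent on $g$ with step $h/(2n)$ converges to it from almost every initial condition.
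\end{proposition}

\section{Examples and Discussion}\label{sec:discussion}
Table \ref{tab} evaluates \eqref{eq:law}. For $n=3$, the value $75\%$ is the relative area of the central region $\mathcal R_0$ of \cite{kong}. With $1001$ poses, Gauss--Newton misses the global minimum from $95\%$ of the initial conditions, although every pair is measured perfectly. On the same problems, damped descent on the chordal cost succeeds almost surely.

\begin{table}[h]
\centering
\caption{Geodesic cost with $\sigma=\tau=0$}\label{tab}
\begin{tabular}{|r|c|c|}
\hline
$n$&Reaching the global minimum&Mean number of clusters\\\hline
3&75.0\%&1.50\\
5&62.5\%&1.88\\
11&45.1\%&2.71\\
101&15.8\%&8.04\\
1001&5.0\%&25.25\\\hline
\end{tabular}
\end{table}

Next consider Gauss--Newton with $\tau=0$ and small fixed $\sigma$. Theorem \ref{thm:exponent} gives
\[
\chi=\frac{\log(1+e^{-\sigma^2/2})}{\log(1+e^{-9\sigma^2/2})}-1=\frac{2\sigma^2}{\log2}+O(\sigma^4).
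\]
So within a range of small noise levels, the noisier sensor has the lower failure probability once $n$ is large. This is the opposite of the trend in the three-pose examples of \cite{kong}. There is no contradiction, since those examples have few poses, substantial position weight and a different solver. The mechanism is that averaging many noisy residuals smooths the jump of wrap. This damps its higher harmonics relative to the first, and the first harmonic alone is, up to scale, the chordal gradient. Because $\chi$ is small, the benefit grows slowly with $n$.

\begin{remark}
The case $b=\infty$ of Theorem \ref{thm:limit} shows that position information can do the same job. For nondegenerate data, any vanishing position weight with $\rho^2\log n\to\infty$ makes the error vanish, even if $\sigma=0$.
\end{remark}

\begin{remark}
Success in Theorems \ref{thm:limit} and \ref{thm:exponent} refers to $\err$. We do not prove that the solver then reaches the exact global minimum. A small fraction of poses could keep large errors.
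\end{remark}

\section{Conclusion}\label{sec:conclusion}
On complete planar pose graphs with an odd number of poses, perfect measurements and no position weight, the suboptimal minima of the geodesic cost attract all but a fraction $\sim\sqrt{8/(\pi n)}$ of the initial conditions. For nondegenerate data and vanishing $\sigma$ and $\rho$, the final error vanishes once $\sigma^2$ or $\rho^2$ is large compared with $1/\log n$. At small fixed noise, failure remains polynomially likely. Sparse graphs, large position weights, odometry-based initial conditions and the 3D problem are not covered, and are natural next cases.

\section*{Appendix}

\begin{proof}[Lemma \ref{lem:reduce}]
Put $\tilde p_{ij}=e^{\ii\phi_i^\star}p_{ij}$. The position residual has modulus $|z_i\tilde p_{ij}-(p_j-p_i)|$. The normal equations are $(n\Id-\one\one^*)P=Bz$, where $B$ is lower triangular with $B_{ji}=\tilde p_{ij}$ for $i<j$ and $B_{ii}=-\sum_{j>i}\tilde p_{ij}$. Since $\one^*B=0$, the minimal position cost is $\tau\sum|p_{ij}|^2-\tau|Bz|^2/n$.

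Let $K$ be the off-diagonal part of $\tau B^*B/(2n)$. The diagonal contributes only a constant, which gives \eqref{eq:f}. For $i<j$ we have $|(B^*B)_{ij}|\le2(n-j)\max|p_{kl}|^2$, so $|K_{ij}|\le\rho^2$.

For exact position measurements, the position residuals can all be made zero at $z=\one$, so $|B\one|^2=n\sum|p_{ij}|^2$. By Cauchy--Schwarz, $\mathrm{tr}(B^*B)\le\sum_{i<j}(n-i+1)|p_{ij}|^2$. Now use $\beta=\tau(|B\one|^2-\mathrm{tr}(B^*B))/(2n^3)$.
\end{proof}

\begin{proof}[Lemma \ref{lem:square}]
Write $H=H_x$ and $J=H+m$. Then $y_i$ is the mean of the $x_j$ within distance $\pi$ of $x_i$, which have labels $J(i)-n+1,\dots,J(i)$. Shifting this window by one label raises its mean by $2\pi/n$. This gives the formula for $y$. Since $n$ is odd, $y$ has no antipodal pair.

The inequality $x_j<x_l+\pi$ is equivalent to $x_{l+n}>x_j+\pi$. Hence $j\le J(l)$ if and only if $J(j)\le l+n-1$. Therefore
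\begin{align*}
y_j<y_i+\pi&\iff J(j)\le J(i)+m=H(i)+n-1\\
&\iff j\le J(H(i)),
\end{align*}
which says that $H_y=H\circ H$.
\end{proof}

\begin{proof}[Theorem \ref{thm:exact}]
For almost every $X$, the entries of $X$ are distinct and no iterate has an antipodal pair. For $h=1$ the latter follows from Lemma \ref{lem:square}. For $h<1$ it holds because a step is piecewise affine with countably many invertible pieces.

\emph{The limit.} The next iterate is $x^+=(1-h)x+hy$, which is still sorted. A strict inequality between $x_j$ and $x_i+\pi$ that also holds for $y$ holds for $x^+$. So $H_{x^+}(i)$ lies between $H_x(i)$ and $H_x(H_x(i))$. Since $H_x$ is nondecreasing, the sign of $H_x(i)-i$ (positive, zero or negative) is conserved, and its absolute value cannot decrease.

This absolute value is bounded, so $H_{x^t}$ is eventually a fixed map $H$. Then $y$ is constant and $x^t\to y$. As $y$ has no antipodal pair, $H=H_y=H\circ H$ and $V(y)=0$. Near $y$ the cost is a convex quadratic, so $y$ is a local minimum.

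Every value of $H$ is a fixed point of $H$, and by conservation of signs the fixed points are the balanced poses. By monotonicity, $H(i)$ is the nearest fixed point in the direction of the sign of $H_X(i)-i$. With Lemma \ref{lem:square}, this describes the clusters. For $h=1$, $H_{x^t}$ is the $2^t$-fold iterate of $H_X$. It equals $H$ once $2^t\ge m$, and one more step reaches the limit.

\emph{Counting balanced poses.} Following Wendel \cite{wendel}, condition on the $n$ diameters through the $X_j$, ordered by their angles in $[0,\pi)$. Let $s_r=1$ if the pose on diameter $r$ lies in $[0,\pi)$, and $s_r=-1$ otherwise. These signs are independent and uniform. Pose $r$ is balanced if and only if $\sum_{j>r}s_j=\sum_{j<r}s_j$.

Put $S_r=\sum_{j>r}s_j-\sum_{j\le r}s_j$. Sign sequences correspond bijectively to walks on the odd integers with steps $\pm2$ and $S_n=-S_0$. Pose $r$ is balanced exactly when $S_{r-1}+S_r=0$, that is, when the walk changes sign. This happens an odd number $k$ of times. Then $Y_r=(|S_r|-1)/2$ is a closed walk on $\{0,1,\dots\}$ with steps $\pm1$, except for $k$ pauses at $0$. Each such walk comes from exactly two sign sequences.

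Recording each pause as a step $-1$ gives a sequence $s'\in\{\pm1\}^n$ with sum $-k$, and $Y_r=\max(Y_{r-1}+s'_r,0)$. Conversely, for any such $s'$, the $n$ steps of this recursion compose to $Y\mapsto\max(Y-k,c)$ for some integer $c\ge0$. This map has exactly one fixed point, so $s'$ comes from exactly one closed walk, which has $k$ pauses. There are $\binom n{(n-k)/2}$ sequences $s'$, which proves \eqref{eq:law}. The limit has zero cost exactly when $k=1$, and Stirling's formula gives the asymptotics.
\end{proof}

Below, $\tO$ hides constants and powers of $\log n$, and $n$ is large. We take union bounds over polynomially many events without comment.

\begin{lemma}\label{lem:bv}
Let $\mathcal B\subseteq\{1,\dots,n\}$. For $k\in\mathcal B$, let $f_k$ be a deterministic function on the circle with mean zero and total variation at most $1$. Put $\Sigma(x)=\sum_{k\in\mathcal B}f_k(x-X_k)$. Then w.h.p., for all $x,y$,
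\[
|\Sigma(x)-\Sigma(y)|=\tO\big(\sqrt{|\mathcal B||x-y|}+1\big),
\]
and $\|\Sigma\|_\infty=\tO(\sqrt{|\mathcal B|})$.
\end{lemma}
\begin{proof}
Each $f_k(x-X_k)-f_k(y-X_k)$ is centered, is bounded by $1$, and has variance at most $|x-y|$. Bernstein's inequality gives the first bound on a grid of mesh $2\pi/n$. The variation of $f_k(\cdot-X_k)$ over one grid cell lies in $[0,1]$ and has mean at most $1/n$. So these variations sum to $\tO(1)$ w.h.p., which extends the bound to all $x,y$. Averaging over $y$ gives the second bound.
\end{proof}

\begin{proof}[Proposition \ref{prop:linear}]
Put $\lambda=1+h+2\rho^2$. Take $\sigma_0$ small enough that $\lambda^{t_{\max}}\le n^{0.52}$ and $(1+\rho^2)^{t_{\max}}\le n^{0.005}$. Then $\lambda\le(1+h)^{1.1}$. Throughout, $t\le t_{\max}$ and all estimates hold w.h.p.

\emph{Step 1: a finer prediction.} Define
\begin{align*}
\omega_j(x)=-\frac1n\sum_{k\ne j}\big[&\wrap(x-X_k+\varepsilon_{jk})\\[-2mm]
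&-\E_N\wrap(x-X_k+\sigma N)\big],
\end{align*}
so that
\[
V_i(X)=\cL W(X_i)+\omega_i(X_i)+\tfrac2n\im(\bar Z_i(KZ)_i).
\]
Let $c^t=(\Lambda^t-\Id)Z$ and
\[
\check u_j^t(x)=U^t(x)+2\im(c_j^te^{-\ii x}),\qquad u_j^t=\check u_j^t+th\omega_j .
\]
Write $\check u^t$ for the average of $\check u_j^t$ over $j$. We have $U^{t+1}-U^t=h\cL(W^\circ+U^t)$ and $c^{t+1}-c^t=(\Lambda-\Id)(Z+c^t)$. Since $\cL$ multiplies the first harmonic by $\gamma_1$,
\begin{align}
\frac{(u_i^{t+1}-u_i^t)(X_i)}h={}&V_i(X)+\cL\check u^t(X_i)\nonumber\\
&+\tfrac2n\im(\bar Z_i(Kc^t)_i).\label{eq:linrec}
\end{align}

The entries of $\Lambda-\Id$ are at most $h(1+\rho^2)/n$ in modulus, so those of $\Lambda^t-\Id$ are at most $\lambda^t/n$. Also, $\cL$ does not increase total variation. Hence
\begin{equation}\label{eq:kernel}
u_j^t(x)=\frac1n\sum_kf_{jk}^t(x-X_k),
\end{equation}
where, given the noise, the $f^t_{jk}$ are deterministic, with mean zero and variation $O(\lambda^t)$. The functions $\check u_j^t$ and $\omega_j$ have the same form, the latter with variation $O(1)$. Lemma \ref{lem:bv} gives $\|\check u_j^t\|_\infty=\tO(\lambda^tn^{-1/2})$ and $\|\omega_j\|_*=\tO(n^{-1/2})$.

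\emph{Step 2: comparison with $A^t$.} The operator norm of $K/n$ is at most $\rho^2$. By Weyl's inequality, $\lambda_1-1\ge h/2$, and all other eigenvalues of $\Lambda$ are within $\rho^2$ of $1$. The eigenvector equation reads
\[
(\lambda_1-1)v_j=h\gamma_1\one^*v/n+h(Kv)_j/n,
\]
and its last term is at most $h\rho^2$ in modulus. So $v_j=1+O(\rho^2)$ uniformly in $j$. Averaging the equation over $j$, and using the Rayleigh quotient of $\one$, gives
\begin{equation}\label{eq:lambda1}
0\le\lambda_1-1-h(\gamma_1+\beta)=O(\rho^4).
\end{equation}
Let $P_\perp$ be the projection orthogonal to $v$. Then
\[
c^t=(\lambda_1^t-1)n^{-1/2}\alpha v+(\Lambda-\Id)\sum_{s<t}\Lambda^sP_\perp Z .
\]
Each row of the matrix multiplying $Z$ in the second term has Euclidean norm at most $2tn^{-1/2}(1+\rho^2)^t$. By Hoeffding's inequality, that term has entries $\tO(n^{-0.495})$, and $\alpha=\tO(1)$. The first harmonic of $A^t$ shows that $|\alpha|\lambda_1^tn^{-1/2}\le\|A^t\|_\infty$. Therefore
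\begin{equation}\label{eq:uA}
\max_j\|u_j^t-A^t\|_*\le C\rho^2\|A^t\|_*+n^{-0.49}.
\end{equation}

\emph{Step 3: the one-step bound.} Put $d_j=x_j^t-X_j$ and
\begin{gather*}
e_t=\max_j|d_j-u_j^t(X_j)|,\qquad\Delta_t=\lambda^tn^{-0.54},\\
r_t=e_t+\Delta_t+n^{-1/2}+\max_j\|u_j^t\|_* .
\end{gather*}
We claim that whenever $r_t\le1/10$,
\begin{equation}\label{eq:onestep}
e_{t+1}\le\lambda e_t+C(r_t^{4/3}+\Delta_t).
\end{equation}
Fix $i$ and $t$, and drop the index $t$. Call a term \emph{negligible} if it is $O(r^{4/3}+\Delta)$. Since $r\ge n^{-1/2}$, terms of size $\tO(n^{-0.45}\sqrt r)$ are negligible. So are terms of size $\tO(\lambda^tn^{-0.9})$.

Split the labels other than $i$ into $O(n^{0.1})$ blocks of size at most $n^{0.9}$. For $j$ in a block $\mathcal B$, let $\hat u_j$ be the sum \eqref{eq:kernel} without the terms $k\in\mathcal B$. Lemma \ref{lem:bv} gives $\|\hat u_j-u_j\|_\infty\le\Delta$. Condition on the noise and on all $X_k$ with $k\notin\mathcal B$. Then, for $j\in\mathcal B$, the $\hat u_j$ are fixed functions and the $X_j$ are independent and uniform.

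\emph{The orientation term.} For $s\in n^{-1}\Z\cap[-1,1]$, let
\begin{align*}
Y_j(s)={}&\nu(X_i-X_j+\varepsilon_{ij}+s-\hat u_j(X_j))\\
&-\nu(X_i-X_j+\varepsilon_{ij}).
\end{align*}
Put $\psi_j=X_i+\pi+\varepsilon_{ij}$ and $r'=|s|+\max_{j\in\mathcal B}\|\hat u_j\|_\infty$. Both are fixed by the conditioning. We will use only $|s|\le2r$, for which $r'\le3r<1$. When $r'<1$, we have $|Y_j|\le2\pi$, and $Y_j=0$ unless $X_j$ is within $r'$ of $\psi_j$ on the circle.

If $\hat u_j$ were a constant, the conditional mean of $Y_j$ would be $s-\hat u_j$, because $\nu(y)-y$ is periodic. Since $\nu$ is monotone, we can bound $Y_j$ by replacing $\hat u_j$ with its supremum and infimum within distance $r'$ of $\psi_j$. By the definition of $\|\cdot\|_*$, the conditional mean is therefore $s-u_j(\psi_j)$ up to a negligible term. By Bernstein's inequality, the sum over $\mathcal B$ differs from its mean by $\tO(n^{0.45}\sqrt{r'}+1)$. After summing over blocks and dividing by $n$, this is negligible.

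Choose grid points $s_-$ and $s_+$ strictly below $d_i-e-\Delta$ and strictly above $d_i+e+\Delta$, each within $1/n$. Then $|s_\pm|\le2r$, and
\[
\nu(x_i-x_j+\varepsilon_{ij})-\nu(X_i-X_j+\varepsilon_{ij})
\]
lies between $Y_j(s_-)$ and $Y_j(s_+)$. Because $\sum_jd_j=0$, its average over $j$ is $V_i^\phi(x)-V_i^\phi(X)+d_i$. Hence, up to a negligible term,
\begin{equation}\label{eq:vphi}
\Big|V_i^\phi(x)-V_i^\phi(X)+\frac1n\sum_{j\ne i}u_j(\psi_j)\Big|\le e .
\end{equation}
The $\check u_j$ depend only on $X$. Hoeffding's inequality over the $\varepsilon_{ij}$ gives
\[
-\frac1n\sum_{j\ne i}\check u_j(\psi_j)=\cL\check u(X_i)+\tO(\lambda^t/n).
\]
Given $X$ and row $i$ of the noise, $n^{-1}\sum_{j\ne i}\omega_j(\psi_j)$ is, up to $O(1/n)$, equal to $n^{-2}$ times a sum of independent, bounded, centered variables, one for each pair not containing $i$. So it is $\tO(1/n)$. Thus $V_i^\phi(x)-V_i^\phi(X)$ is within $e$, plus a negligible term, of $\cL\check u(X_i)$.

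\emph{The position term.} By Taylor expansion,
\[
V_i^p(x)-V_i^p(X)=\frac2n\im\Big(\bar Z_i\sum_jK_{ij}\,\ii Z_j(d_j-d_i)\Big)
\]
up to $O(r^2)$. The part containing $d_i$ is negligible, since $(KZ)_i/n=\tO(n^{-1/2})$. Replacing $d_j$ by $\hat u_j(X_j)$ costs at most $2\rho^2(e+\Delta)$. By Hoeffding's inequality in each block, replacing $\ii Z_j\hat u_j(X_j)$ by its conditional mean costs $\tO(n^{-0.45}r)$. Since $U^t$ has no first harmonic, that mean is
\[
c_j+th\int_0^{2\pi}\ii e^{\ii x}\omega_j(x)\frac{dx}{2\pi}+O(\Delta).
\]
Averaged against $K_{ij}$, the middle term is $\tO(1/n)$, by Hoeffding's inequality over the noise given $X$. So $V_i^p(x)-V_i^p(X)$ is within $2\rho^2e$, plus a negligible term, of the last term in \eqref{eq:linrec}. Subtracting \eqref{eq:linrec} from \eqref{eq:solver} now gives \eqref{eq:onestep}.

\emph{Step 4: induction.} Let $D_t=Dq^{t-T}$. We show that $e_t\le C_1(D_t^{4/3}+t\Delta_t)$ for $t\le T$, starting from $e_0=0$. If this holds at $t$ and $C_1D_0^{1/3}\le1$, then \eqref{eq:uA} gives
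\[
r_t\le3D_t+(C_1t+1)\Delta_t+2n^{-0.49}.
\]
As $n^{-0.54}\le\Delta_t\le n^{-0.02}$, for small $D_0$ and large $n$ we get $r_t\le1/10$ and
\[
e_{t+1}\le\lambda e_t+C_2(D_t^{4/3}+\Delta_t),
\]
with $C_2$ independent of $C_1$. The gap $q^{4/3}-\lambda$ is at least a positive constant. So the induction closes once $C_1\ge C_2$ and $C_1(q^{4/3}-\lambda)\ge C_2$. Combining the bound on $e_T$ with \eqref{eq:uA} proves the proposition.
\end{proof}

\begin{proof}[Proposition \ref{prop:lock}]
Put $\zeta=\theta\delta^2$. Extend labels to $\Z$, with $X_{j+n}=X_j+2\pi$, $x_{j+n}=x_j+2\pi$, and periodic $\varepsilon$ and $K$. The function $W$ has slope $1$ and drops by $2\pi/n$ at each $X_j$. So the number of $X_j$ in any interval of length $\ell$ is within $\zeta n$ of $\ell n/(2\pi)$.

\emph{Step 1: a finite family of intervals.} Fix a small $\kappa'>0$. Choose finitely many disjoint closed intervals per period on which $G\ne0$, whose union $Q$ misses measure at most $\kappa'$ per period. On each such interval $I$, the map $\Pi_G$ has a constant value $\Pi$. We claim there is a family $\mathcal I$ of compact intervals on which $G>0$, finite up to shifts by $2\pi$, such that
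\begin{equation}\label{eq:cover}
\begin{gathered}
x\in Q,\quad|y-\Pi_G(x)|\le\pi-\kappa'\\
\Longrightarrow\ x,y\in I'+[0,\pi]\text{ for some }I'\in\mathcal I .
\end{gathered}
\end{equation}
Suppose $G>0$ on $I$ and $x\in I$. For $y\ge x$, take $I'=[\min I,\max(\max I,\Pi-\kappa')]$. For $y<x$, admissibility gives a point of $(\Pi,\Pi+\kappa')$ where $G<0$. Subtracting $\pi$ gives a point $s$ with $G(s)>0$ and $s<y<x<s+\pi$, so $I'=\{s\}$ works. The case $G<0$ follows by replacing $G(x)$ with $-G(-x)$.

Let $g_0\in(0,1]$ be a lower bound for $G$ on the intervals of $\mathcal I$, and put $\eta=g_0\delta/30$. Take $\theta\le g_0^2/7200$, so that $\zeta\le\eta^2/8$. Also take $\theta$ so small that $G$ varies by at most $g_0/8$ over any distance up to $(\|G\|_\infty+1)\theta$.

\emph{Step 2: a majority in a half circle stays in one.} Let $y=x+V(x)$. For any labels $i,k$,
\begin{equation}\label{eq:diff}
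\Big|y_i-y_k-\frac1n\sum_{j=1}^nR_j\Big|\le4\rho^2,
\end{equation}
where the $n$-periodic sequence $R_j$ is
\begin{align*}
R_j=x_i-x_k&-\wrap(x_i-x_j+\varepsilon_{ij})\\
&+\wrap(x_k-x_j+\varepsilon_{kj}).
\end{align*}
Suppose a set $\mathcal C$ of at least $(\frac12+\eta)n$ labels satisfies $|x_i-x_j|\le\pi-\eta$ and $|x_k-x_j|\le\pi-\eta$ for all $j\in\mathcal C$. These labels are distinct modulo $n$, and $|x_i-x_k|\le2\pi-2\eta$.

Call $j$ bad if $|\varepsilon_{ij}|\ge\eta$ or $|\varepsilon_{kj}|\ge\eta$. At most a fraction $2\zeta/\eta$ of labels is bad, and for these $|R_j|\le4\pi$. For any other $j$, the two arguments of wrap differ by less than $2\pi$. So $R_j+\varepsilon_{ij}-\varepsilon_{kj}\in\{0,\pm2\pi\}$, and this value is $0$ if $j\in\mathcal C$. Hence
\begin{equation}\label{eq:lock}
|y_i-y_k|\le\pi-2\pi\eta+\frac{8\pi\zeta}\eta+6\zeta\le\pi-2\eta .
\end{equation}

Call a set of labels \emph{locked} if it has at least $(\frac12+\eta)n$ elements and its $x_j$ lie in an interval of length $\pi-\eta$. Since $x^+=(1-h)x+hy$, \eqref{eq:lock} has two consequences. First, a locked set stays locked forever. Second, if two locked sets share at least $(\frac12+\eta)n$ labels, their union is locked after $\lceil h^{-1}\log(\pi/\eta)\rceil$ more steps. For the second, take $\mathcal C$ to be the intersection. The excess of $|x_i-x_k|$ over $\pi-2\eta$ is at most $\pi$, and it shrinks by the factor $1-h$ at each step.

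\emph{Step 3: the locked sets.} For $s\in I'\in\mathcal I$, let
\[
\mathcal S_s=\{j:s-g_0\delta/4\le X_j\le s+\pi+g_0\delta/4\}.
\]
Let $j\in\mathcal S_s$. If $X_j-s\le(\|G\|_\infty+1)\delta$, then $G(X_j)\ge7g_0/8$, and so $x_j^T\ge s+g_0\delta/2$. Otherwise $x_j^T\ge s+\delta-\theta\delta$, which gives the same bound. Since $G(s+\pi)\le-g_0$, we likewise get $x_j^T\le s+\pi-g_0\delta/2$.

If $|s-s'|\le g_0\delta/4$, then
\[
|\mathcal S_s\cap\mathcal S_{s'}|\ge\Big(\frac12+\frac{g_0\delta}{8\pi}-\zeta\Big)n\ge\Big(\frac12+\eta\Big)n .
\]
So every $\mathcal S_s$ is locked at time $T$, and we can merge these sets one by one along a grid in $I'$. After $O(\eta^{-1})$ merges, the labels with $X_j\in I'+[0,\pi]$ lie in one locked set. This happens for all $I'\in\mathcal I$ simultaneously.

\emph{Step 4: the final positions.} Consider any later time. Let $i,k\in\{1,\dots,n\}$ have $X_i,X_k\in Q$, and write $\Pi_i=\Pi_G(X_i)$. If $|X_j-\Pi_i|\le\pi-\kappa'$ and $|\varepsilon_{ij}|<\eta$, then \eqref{eq:cover} and Step 3 give $|x_i-x_j+\varepsilon_{ij}|<\pi$. Thus
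\begin{align*}
\wrap(x_i-x_j+\varepsilon_{ij})={}&x_i-\Pi_i+\wrap(\Pi_i-X_j)\\
&-(x_j-X_j)+\varepsilon_{ij}.
\end{align*}
Both sides are periodic in $j$, and the same identity holds for $k$. So for all but a fraction $O(\kappa'+\eta)$ of the $j$,
\begin{align*}
R_j=\Pi_i-\Pi_k&-\wrap(\Pi_i-X_j)+\wrap(\Pi_k-X_j)\\
&-\varepsilon_{ij}+\varepsilon_{kj}.
\end{align*}
One such $j$ shows that $x_i-x_k=O(1)$, and therefore every $R_j$ is $O(1)$. The mean of $\wrap(\Pi_i-X_j)$ over $j$ is $W(\Pi_i-\pi)=O(\zeta)$. Hence \eqref{eq:diff} gives
\[
y_i-y_k=\Pi_i-\Pi_k+O(\kappa'+\eta),
\]
with absolute constants. After $\lceil h^{-1}\log(1/\eta)\rceil$ further steps, the same holds for $x_i-x_k$, and it continues to hold.

Each of the finitely many intervals of $Q$ holds the correct fraction of labels up to $\zeta$. Taking $\kappa'$ small, and then $\theta$ small, gives $|\err(x^t)-\err_G|\le\kappa$. The number of steps used is $O(h^{-1}\eta^{-2})$, which is at most $1/(h\theta\delta^2)$ for small $\theta$. All conditions on $\theta$ are invariant under translation of $G$.
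\end{proof}

In the next two proofs we use that, w.h.p., $\|W\|_\infty=\tO(n^{-1/2})$ and $\max_in^{-1}\sum_j|\varepsilon_{ij}|\le\sigma$. These follow from Lemma \ref{lem:bv} and Gaussian concentration.

\begin{proof}[Theorem \ref{thm:limit}]
\emph{The field.} By the Koml\'os--Major--Tusn\'ady theorem \cite{kmt}, the uniform empirical process can be coupled with a Brownian bridge so that their uniform distance is $O(n^{-1/2}\log n)$ with probability tending to one. In our notation, this bounds $\|\sqrt nW-W_\infty\|_\infty$, where
\[
W_\infty(x)=2\sum_{k\ge1}\im(\xi_ke^{-\ii kx})/k
\]
is a scaled Brownian bridge minus its mean. Since $W_\infty$ is almost surely $\frac13$-H\"older, $\sqrt n\|W^\circ\|_*$ is tight. Also $\alpha-\xi_1\to0$ in probability, because $\alpha-\sqrt n\hat Z_1$ is centered with variance $O(\rho^4)$.

Up to a sign and a shift, $\cL^j$ is convolution with a wrapped Gaussian of variance $j\sigma^2$. On functions of mean zero, its norm for $\|\cdot\|_\infty$ or $\|\cdot\|_*$ is therefore at most $\min(1,2\sum_{k\ge1}\gamma_k^j)\le4\gamma_1^j$. By the binomial theorem, \eqref{eq:lambda1} and $\beta\ge0$,
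\begin{equation}\label{eq:opnorm}
\|(\Id+h\cL)^t\|\le4(1+h\gamma_1)^t\le4\lambda_1^t .
\end{equation}
So $\|A^t\|_*\le M\lambda_1^tn^{-1/2}$ for all $t$, with $M$ tight.

Fix $\delta>0$, and let $T$ be the last time with $\delta_n:=\lambda_1^Tn^{-1/2}\le\delta$. Then $\delta_n\ge\delta/3$, $T\le t_{\max}$ and $hT/(1+h)\sim t_n$. For odd $k\ge3$, \eqref{eq:lambda1} and nondegeneracy give
\[
\lambda_1-\lambda_k=h\big((k^2-1)\sigma^2/2+\beta\big)(1+o(1)).
\]
So $(\lambda_k/\lambda_1)^T\to w_k$. For even $k$ this ratio tends to zero. By \eqref{eq:opnorm} and the density of trigonometric polynomials, $\lambda_1^{-T}(\Id+h\cL)^T$ converges strongly on continuous functions of mean zero. Hence $\|A^T/\delta_n-G\|_\infty\to0$ in probability, with $G$ continuous and given by \eqref{eq:G}.

\emph{Admissibility.} Each $G(x)$ has a density, so the zero set is almost surely null. Suppose $G$ does not take both signs near some zero. Then, on some interval with rational endpoints where $\cos x$ or $\sin x$ does not vanish, the maximum or minimum of $G/\cos$ or $G/\sin$ is zero. Each such extremum is a nondegenerate Gaussian plus an independent variable. So this has probability zero.

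\emph{Convergence.} Given $\kappa>0$, choose a deterministic $\theta$ that works in Proposition \ref{prop:lock} for $G$ with probability at least $1-\kappa$. Choose $M_0$ with $\Prob(M>M_0)\le\kappa$. Then choose $\delta\le\theta$ with $M_0\delta\le D_0$ and $CM_0^{4/3}\delta^{1/3}\le\theta/2$. Since $\lambda_1\ge q$ for large $n$, Proposition \ref{prop:linear} applies with $D=M_0\delta_n$ when $M\le M_0$. With probability $1-2\kappa-o(1)$, all hypotheses of Proposition \ref{prop:lock} then hold with amplitude $\delta_n$. Its waiting time is bounded, so $\underline\err$ and $\overline\err$ are within $\kappa$ of $\err_G$.

\emph{The three cases.} Distinct components of $\{G>0\}$ on the circle have distinct right endpoints. So $\err_G=0$ requires a single such component, which must have length $\pi$. It follows that $\err_G=0$ exactly when $G$ has two zeros per period.

If $a$ or $b$ is infinite, $G$ is a sinusoid. If $0<a<\infty$ and $b<\infty$, the series \eqref{eq:G} converges in $C^1$ and all $w_k$ are positive. So $G$ has positive probability of being $C^1$-close to $\sin x$, and also to $\sin3x$.

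If $a=b=0$, the covariance of $G$ is proportional to $\pi/2-|x-y|$ for $|x-y|\le\pi$. On $[0,\pi]$, $G$ is then distributed as a multiple of $B(x)-B(\pi)/2$, with $B$ a Brownian motion. Given $G(0)$, this is a Brownian bridge from $G(0)$ to $-G(0)$, which almost surely has infinitely many zeros. Up to an overall factor, a finite $b$ only rescales $\xi_1$, which preserves null sets.

Finally, $|f(x)/n^2-\err(x)/2|\le\pi\sigma+2\rho^2$ for all $x$, w.h.p. So $\err\to0$ at global minima. When $\Prob(\err_G=0)=0$, the probability of converging to one therefore tends to zero.
\end{proof}

\begin{proof}[Theorem \ref{thm:exponent}]
The function $G_1=2\sin x$ has $\err_{G_1}=0$. The function $G_3=\frac23\sin3x$ gives three equal clusters, so $\err_{G_3}=8\pi^2/27>2.9$. Take $\theta$ from Proposition \ref{prop:lock} for both, with tolerance $\min(\kappa,0.9)$. Note that $\|G_1\|_*,\|G_3\|_*\le6$.

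Choose $\delta\le\min(\theta,D_0/7)$ and then $\sigma_1\le\sigma_0$ so that
\[
7C\big((7\delta)^{1/3}+\sigma_1^2\big)\le\theta/2,\qquad\sigma_1\le\theta(\delta/6)^2 .
\]
Also take $\sigma_1$ so small that $\lambda_5\ge q$, $\lambda_3^{t_{\max}}\ge\sqrt n$ and $\chi\le1/4$. By Propositions \ref{prop:linear} and \ref{prop:lock}, the following holds w.h.p. Suppose that, for some $T\le t_{\max}$ and $\delta_n\in[\delta/6,\delta]$,
\begin{equation}\label{eq:crit}
\begin{gathered}
\|A^t\|_*\le7\delta_nq^{t-T}\quad\text{for all }t\le T,\\
\|A^T-\delta_nG\|_\infty=o(1).
\end{gathered}
\end{equation}
If $G$ is a translate of $G_1$, then $\overline\err\le\kappa$. If it is a translate of $G_3$, then $\underline\err>\kappa$.

Since $\sigma>0$ is fixed and $\beta\ge0$, we have $\lambda_1>\lambda_3>\lambda_5$ with gaps bounded below. For $k\ge2$, we have $|\lambda_k^t-1|\le t\gamma_k\max(1,\lambda_k)^t$ and $|\hat Z_k|/k\le\|W\|_\infty$. Put $\alpha_3=\sqrt n\hat Z_3$. Summing the Fourier series gives, w.h.p.\ and in the norm $\|\cdot\|_*$,
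\begin{align}
\sqrt nA^t={}&2\lambda_1^t\im(\alpha e^{-\ii x})+\tfrac23\lambda_3^t\im(\alpha_3e^{-3\ii x})\nonumber\\
&+\tO(\lambda_5^t),\label{eq:twomodes}
\end{align}
with $\alpha,\alpha_3=\tO(1)$. Here constants may depend on $\sigma$.

The vector $(\alpha,\alpha_3)\in\R^4$ has covariance $\Id/2$, and is a sum of $n$ independent centered vectors of size $O(n^{-1/2})$. By the Berry--Esseen theorem for convex sets \cite{bentkus}, its probability of lying in any convex set is within $O(n^{-1/2})$ of the Gaussian value.

\emph{Upper bound.} Let $T'$ be the last time with $\lambda_3^{T'}\le\sqrt n\,e^{-\sqrt{\log n}}$. Suppose $|\alpha|\lambda_1^{T'}n^{-1/2}>\delta$. Let $T<T'$ be the last time with $\delta_n:=|\alpha|\lambda_1^Tn^{-1/2}\le\delta$. By \eqref{eq:twomodes}, condition \eqref{eq:crit} holds with a translate of $G_1$. As $\lambda_1=\lambda_3^{1+\chi}$,
\begin{align*}
\Prob(\overline\err>\kappa)&\le\Prob\big(|\alpha|\le n^{-\chi/2+o(1)}\big)+O(n^{-1})\\
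&\le n^{-\chi+o(1)} .
\end{align*}

\emph{Lower bound.} Let $T$ be the last time with $\lambda_3^Tn^{-1/2}\le\delta$. The event
\[
|\alpha|\le\sqrt n\,\lambda_1^{-T}/\log n,\qquad|\alpha_3-3/4|\le1/4
\]
is defined by a convex set and has probability $n^{-\chi+o(1)}$. On it, \eqref{eq:twomodes} gives \eqref{eq:crit} with $\delta_n=|\alpha_3|\lambda_3^Tn^{-1/2}$ and a translate of $G_3$. So $\Prob(\underline\err>\kappa)\ge n^{-\chi+o(1)}$. Since $\underline\err\le\overline\err$, both claims follow.
\end{proof}

\begin{proof}[Proposition \ref{prop:chordal}]
Let $\zeta$ bound the two quantities in the statement. Up to a constant, $g=-z^*Mz$ with $M_{ij}=e^{-\ii\varepsilon_{ij}}+2K_{ij}$. Every row of $|M_{ij}-1|$ has mean at most $3\zeta$. The Hessian form is
\[
y\mapsto\sum_{i,j}\mathrm{Re}(\bar z_iM_{ij}z_j)(y_i-y_j)^2 .
\]
Consider a critical point where it is positive semidefinite, and let $\mu=n^{-1}\sum_jz_j$. Adding the inequalities for $y_i=\cos x_i$ and $y_i=\sin x_i$ gives
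\[
|\mu|^2\ge n^{-2}\sum_{i,j}\cos^2(x_i-x_j)-6\zeta\ge\tfrac12-6\zeta .
\]
The coordinate vectors give $\mathrm{Re}(\bar z_i\mu)\ge-3\zeta$, and stationarity gives $|\im(\bar z_i\mu)|\le3\zeta$. So every $z_i$ is within $O(\zeta)$ of $\mu/|\mu|$.

On the convex set where all $|x_i-x_j|=O(\zeta)$, the Hessian form is at least $(2-O(\zeta))n|y|^2$ for $y\perp\one$. There is thus only one such critical point up to periodicity and global rotation, and it is the global minimum. Every other critical point has a negative Hessian eigenvalue.

The gradient is $2n(1+2\rho^2)$-Lipschitz, so the step $h/(2n)$ is below the reciprocal of this constant. With such a step, gradient descent on a periodic analytic function converges to a critical point \cite{absil}. The initial conditions leading to critical points with a negative Hessian eigenvalue form a null set \cite{lee}.
\end{proof}

\end{document}
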